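\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\oG}{\overline{G}}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\eps}{\varepsilon}

\title{Minimizing the Discounted Probability of Parisian Ruin \break via Reinsurance: The Limits of Full Retention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Young showed, in a diffusion model, that an insurer who minimizes the discounted probability of exponential Parisian ruin should buy no reinsurance while its surplus is negative. We determine how far this conclusion extends when each excursion below zero receives an independent, unobserved clock $\tau$ with a general law.

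For the diffusion approximation, we assume $\E\,\tau^{-1/2}<\infty$ and give an explicit necessary and sufficient condition for their strategy to be optimal. Without discounting, it is optimal in all diffusion models exactly when $\tau$ has a non-increasing density, and we find its worst-case loss ratio up to universal constants. In the undiscounted Cram\'er-Lundberg model with proportional reinsurance loading $\theta$, the corresponding condition is that the density never rise by more than the factor $1+\theta$.

With a discount rate $\beta>0$ and a bounded, non-increasing hazard rate, an insurer in deficit should, in both models, retain everything until a deadline and then cede everything and remain insolvent for good. If the hazard rate lies in $[\rho_1,\rho_2]$, the deadline is infinite in every model provided $\rho_2\le 2\rho_1+\rho_1^2/\beta$, and this bound is sharp.

\medskip

{\bf Keywords.} Parisian ruin; random delay; optimal reinsurance; Cram\'er-Lundberg risk model; diffusion approximation; decreasing hazard rate.

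\medskip

{\bf AMS 2020 Subject Classification.} 93E20, 91G05, 60G51, 60J60.

\medskip

{\bf JEL Codes.} C61, D81, G22.
\end{abstract}

\section{Introduction}

Parisian ruin grants an insolvent insurer a grace period: ruin is declared only if the surplus stays negative until a clock, started at the beginning of the deficit, runs out. Dassios and Wu \cite{DW2008} brought this notion into risk theory with a fixed delay; see also Loeffen, Czarna, and Palmowski \cite{LCP2013}. Landriault, Renaud, and Zhou \cite{LRZ2014} gave each excursion below zero its own random delay, with an exponential or mixed Erlang law. Frostig and Keren-Pinhasik \cite{FK2020} combined Erlang delays with a bankruptcy barrier, and Nguyen and Borovkov \cite{NB2021} allowed general delays that depend on the deficit. In all of these papers, the surplus is uncontrolled.

Liang and Young \cite{LY2020} let the insurer buy per-loss reinsurance, priced by the mean-variance premium principle, and minimized the discounted probability of Parisian ruin for an exponential clock. They solved the problem explicitly for the diffusion approximation. Above zero, the insurer uses the treaty that maximizes the adjustment coefficient, as it does for ordinary ruin in Liang, Liang, and Young \cite{LLY2020}. Below zero, or {\it in the red}, it retains all of its risk. For the classical risk model, they characterized the value function as a viscosity solution and found that full retention also optimizes the analog of the adjustment coefficient below zero. Their diffusion strategy does not depend on the rate of the clock, which suggests that the law of the clock might not matter at all.

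In this paper, we find out exactly when it matters. For the diffusion approximation, we consider every clock $\tau$ with $\E\,\tau^{-1/2}<\infty$. We prove that the strategy of \cite{LY2020} is optimal if one explicit function of time is monotone, and that otherwise it is suboptimal from every initial surplus (Theorem \ref{thm:crit}). Without discounting, it is optimal in all diffusion models if and only if the distribution function $G$ of $\tau$ is concave. Moreover, the worst-case ratio of its ruin probability to the minimum lies between $M/7$ and $M+1$, in which $M$ is the largest factor by which $G(t)/t$ increases (Theorem \ref{thm:loss}). This ratio is already infinite for the sum of two exponential stages. In the undiscounted classical model, the admissible class of clocks is larger and depends on the reinsurer's proportional loading $\theta$. Full retention is optimal in the red for all claim processes and premium rates if and only if $\tau$ has a density that never rises by more than the factor $1+\theta$ (Theorem \ref{thm:theta}).

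Discounting creates a second way for full retention to fail. Suppose the discount rate $\beta$ is positive and the clock has a bounded, non-increasing hazard rate. Then, in both models, the insurer should retain everything until the deficit reaches a certain age, possibly infinite, and then buy full reinsurance forever, so that it never recovers. For the diffusion approximation, we obtain the entire value function from one scalar equation (Theorem \ref{thm:dfr}). If the hazard rate lies in $[\rho_1,\rho_2]$, the insurer never gives up provided
\[
(\beta+\rho_1)^2\ge\beta(\beta+\rho_2),
\]
and this condition is sharp (Theorem \ref{thm:two}). Thus, a hazard rate that falls by at most one half is harmless for every discount rate and every model, and one half cannot be improved. At the other extreme, in any discounted diffusion model, the strategy that is optimal for each exponential clock has a cost near $1$ for a suitable mixture of two of them, although the minimum is near $0$ (Corollary \ref{cor:worst}).

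The difficulty is that the age of the deficit becomes a second state variable, and a diffusion resets it infinitely often. We avoid the resulting Hamilton-Jacobi-Bellman equation by treating one excursion at a time and by using the fact that the unreinsured recovery time is a subordinator in the size of the deficit. Two ideas are borrowed. Starting the clock only at a small depth $\eps$ is a standard approximation for uncontrolled Parisian ruin; see Landriault, Renaud, and Zhou \cite{LRZ2011}. That convexity makes the largest volatility extremal goes back at least to Hajek \cite{H1985}.

Other work on control under Parisian ruin also fixes the form of the clock. It is exponential in the investment problem of Liang and Young \cite{LY2020b} and in the dividend problem of Renaud \cite{R2019}, and it is deterministic in the dividend problem of Czarna and Palmowski \cite{CP2014}. We know of no earlier characterization of the clocks for which a reinsurance rule is optimal. We do not compute the optimal strategy for every clock that fails our criteria, nor do we compute the classical value function on $[0,\infty)$.

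Section \ref{sec:model} sets up the problem and proves two lemmas common to both models. Section \ref{sec:diff} treats the diffusion approximation, and Section \ref{sec:CL} treats the classical risk model. Section \ref{sec:dfr} is devoted to clocks with a non-increasing hazard rate.

\section{Reinsurance framework}\label{sec:model}

We use the reinsurance market of \cite{LY2020}. Claims arrive at the jumps of a Poisson process $N$ with rate $\lambda>0$. Their sizes are independent copies of $Y>0$, independent of $N$, with $\E(Y^2)<\infty$. Let $\bar y\in(0,\infty]$ be the essential supremum of $Y$, and let $c$ be the premium rate.

A {\it retention function} is a Borel function with $0\le R(y)\le y$. We write $R=R(Y)$ for the retained claim and $I=Y-R$ for the ceded claim. Reinsurance costs $\lambda\E\chi(I)$ per unit of time, in which
\[
\chi(i)=(1+\theta)i+\frac{\eta}{2}\,i^2,\qquad \theta,\eta\ge0.
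\]
Set $\sigma^2=\lambda\E(Y^2)$. As in \cite{LY2020}, we always assume
\begin{equation}\label{eq:standing}
\mu:=c-\lambda\E Y>0,\qquad \kappa:=\lambda\E\chi(Y)-c>0 .
\end{equation}
Define $c(R)=c-\lambda\E\chi(I)$, $b(R)=c(R)-\lambda\E R$, and $v(R)=\lambda\E(R^2)$. A {\it classical model} is a choice of parameters that satisfies \eqref{eq:standing}, together with the dynamics
\[
dX_t=c(R_t)\,dt-R_t(Y)\,dN_t .
\]
The corresponding {\it diffusion model} has dynamics
\[
dX_t=b(R_t)\,dt+\sqrt{v(R_t)}\,dB_t ,
\]
in which $B$ is a standard Brownian motion. A {\it strategy} $\mR=\{R_t\}_{t\ge0}$ is a process of retention functions that is predictable, jointly with $y$, for the augmented filtration $\{\mF_t\}$ of the driving noise. In both models, full reinsurance makes the surplus decrease at the constant rate $\kappa$.

A {\it clock} is a random variable $\tau$ with values in $(0,\infty)$. Write $G(t)=\P(\tau<t)$ and $\oG=1-G$. Each excursion of $X$ below zero receives its own copy of $\tau$, which starts when the excursion starts (at time $0$ if $X_0<0$). The copies are independent of each other and of $\mF_\infty$, so the insurer does not know when a clock will ring. The time of Parisian ruin $K$ is the infimum of the times at which a clock rings strictly before the end of its excursion. For $\beta\ge0$, define
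\[
J(x;\mR)=\E^x\big(e^{-\beta K}\big),\qquad \psi(x)=\inf_{\mR}J(x;\mR),
\]
in which $\E^x$ indicates $X_0=x$. Throughout, a discount factor at time $\infty$ equals $0$, even if $\beta=0$. The problem of \cite{LY2020} is the case $\oG(t)=e^{-\rho t}$.

We often {\it restart} the problem at a stopping time $\nu$. A strategy is a non-anticipating functional of the noise, and the noise after $\nu$ is a fresh copy. Hence, once the path up to $\nu$ is frozen, the rest of a strategy is a strategy for the initial surplus $X_\nu$; see Claisse, Talay, and Tan \cite{CTT2016} for a detailed account in the diffusion case. Conversely, we may append any fixed strategy at $\nu$.

Let $T=\inf\{t\ge0:X_t\ge0\}$ be the {\it recovery time}, and let $\ell=\E\, e^{-\beta\tau}$. For $p\in[0,1]$, define
\begin{equation}\label{eq:h}
h_p(t)=\E\big(e^{-\beta\tau}{\bf 1}_{\{\tau<t\}}\big)+p\,e^{-\beta t}\,\oG(t),\qquad h_p(\infty)=\ell .
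\end{equation}
This is the cost of an excursion of length $t$, followed by the cost $p$ if the insurer survives it. The function $h_p$ has bounded variation, is left-continuous on $(0,\infty]$, and is continuous at $0$ with $h_p(0)=p$. Also,
\begin{equation}\label{eq:hpq}
0\le h_p-h_q\le p-q\qquad\text{for } q\le p .
\end{equation}

\begin{lemma}\label{lem:dpp}
For $z>0$, we have $\psi(-z)=\inf_{\mR}\E^{-z}h_{\psi(0)}(T)$.
\end{lemma}

\begin{proof}
The surplus has no upward jumps, so $X_T=0$ when $T<\infty$. Average over the first clock and restart at $T$. We obtain $J(-z;\mR)=\E^{-z}\big(h_0(T)+e^{-\beta T}\oG(T)J_T\big)$, in which $J_T\ge\psi(0)$ is the cost of the remaining strategy. By appending a nearly optimal strategy at $T$, we can make $J_T$ arbitrarily close to $\psi(0)$.
\end{proof}

Let $T_z$ be the time that the {\it unreinsured} surplus needs to rise by $z$. Then $\{T_z\}_{z\ge0}$ is a subordinator with $\E\,e^{-qT_z}=e^{-z\Phi(q)}$; see Bertoin \cite[Theorem VII.1]{B1996}. Here, $\Phi$ is the inverse on $[0,\infty)$ of
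\begin{equation}\label{eq:Psi}
\Psi(s)=\mu s+\tfrac12\sigma^2s^2\qquad\text{or}\qquad\Psi(s)=cs-\lambda\E\big(1-e^{-sY}\big),
\end{equation}
in the diffusion or the classical model, respectively. For $z>0$, $T_z$ is finite a.s.\ and has unbounded support.

\begin{defin}\label{def:red}
{\rm Full retention is optimal in the red} if it attains the infimum in Lemma {\rm \ref{lem:dpp}} for every deficit, that is, if $\psi(-z)=\E h_{\psi(0)}(T_z)$ for all $z>0$. \qed
\end{defin}

Our lower bounds use a number $\gamma>0$ such that, for every strategy and all $d<x$,
\begin{equation}\label{eq:Lund}
\E^x\big(e^{-\beta\nu-\gamma X_\nu}\big)\ge e^{-\gamma x},\qquad \nu=\inf\{t:X_t\le d\}.
\end{equation}
If $\beta>0$ and the jumps are bounded, then \eqref{eq:Lund} holds whenever $e^{-\beta t-\gamma X_t}$ is a local submartingale under every strategy. Indeed, this process is bounded up to $\nu$ and tends to $0$ on $\{\nu=\infty\}$.

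\begin{lemma}\label{lem:lower}
Suppose the jumps of $X$ are at most $j\ge0$ in size and $\gamma$ satisfies \eqref{eq:Lund}. Let $q\in[0,1]$. Suppose there are $\eps,\delta>0$ such that
\[
\E^{-z}h_q(T)\ge(q+\delta)e^{\gamma z}
\]
for every strategy and all $z\in[\eps,\eps+j]$. Then, $\psi(0)>q$.
\end{lemma}

\begin{proof}
Modify the problem so that the clock of an excursion starts only when $X\le-\eps$ for the first time in that excursion. This can only postpone ruin, so the modified minimum $p_\eps$ at $x=0$ satisfies $p_\eps\le\psi(0)$.

Suppose $p_\eps\le q$. Then, \eqref{eq:hpq} gives, for $z\in[\eps,\eps+j]$,
\[
\E^{-z}h_{p_\eps}(T)\ge(q+\delta)e^{\gamma z}-(q-p_\eps)\ge(p_\eps+\delta)e^{\gamma z}.
\]
Start from $0$, and restart at $\nu=\inf\{t:X_t\le-\eps\}$ and again at the next visit to $0$. The modified cost of every strategy is at least $(p_\eps+\delta)\E^0\big(e^{-\beta\nu-\gamma X_\nu}\big)\ge p_\eps+\delta$. This contradicts the definition of $p_\eps$.
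\end{proof}

\section{Parisian ruin with a general clock: diffusion approximation}\label{sec:diff}

We recall the ingredients of \cite[Theorem 3.2 and Corollary 3.1]{LY2020}. Let $\tg$ be the unique positive solution of
\[
\mu+\frac{\beta}{\gamma}=\lambda\gamma\int_0^\infty\Big(\frac{\theta+\eta y}{\eta+\gamma}\wedge y\Big)\P(Y>y)\,dy,
\]
and let $\tilde R(y)=\frac{\theta+\eta y}{\eta+\tg}\wedge y$. Then, for every retention function $R$,
\begin{equation}\label{eq:gam}
\tfrac12v(R)\tg^2-b(R)\tg\ge\beta,\qquad\text{with equality for }R=\tilde R .
\end{equation}
Thus, $\tg$ satisfies \eqref{eq:Lund} when $\beta>0$. It also does so when $\beta=0$, as we see by letting $\beta\downarrow0$, because $\tg$ is continuous in $\beta$. By restarting at the first visit to $0$, we obtain
\begin{equation}\label{eq:pos}
\psi(x)\ge\psi(0)e^{-\tg x},\qquad x\ge0 .
\end{equation}

Let $\mR^\infty$ be the strategy of Liang and Young: use $\tilde R$ when $X\ge0$, and retain everything when $X<0$. The coefficients of the resulting equation are piecewise constant and its volatility is positive, so it has a unique strong solution; see Nakao \cite{N1972}. For $0<a<\infty$, let $\mR^a$ follow $\mR^\infty$ until an excursion below zero reaches age $a$, and cede everything from then on.

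The L\'evy measure of $\{T_z\}$ and the density of $T_z$ are
\[
\Pi(dt)=\frac{e^{-\mu^2t/(2\sigma^2)}}{\sigma\sqrt{2\pi t^3}}\,dt,\qquad
\phi_z(t)=z\exp\Big(\frac{\mu z}{\sigma^2}-\frac{z^2}{2\sigma^2t}\Big)\frac{\Pi(dt)}{dt}.
\]
If $f-f(0)$ is $\Pi$-integrable, dominated convergence gives
\begin{equation}\label{eq:slope}
\E f(T_z)=f(0)+z\int\big(f-f(0)\big)\,d\Pi+o(z),\qquad z\downarrow0 .
\end{equation}
In this section, we assume
\begin{equation}\label{eq:half}
\E\,\tau^{-1/2}<\infty ,
\end{equation}
or equivalently, $\int G\,d\Pi<\infty$. This holds for fixed delays and for all bounded densities. Without it, $\mR^\infty$ would be ruined immediately upon reaching zero.

Finally, let $S$ be a random variable, independent of $\{T_z\}$, with density $\mu\,\Pi((s,\infty))$, and define
\begin{equation}\label{eq:alpha}
\alpha=1-\frac{\theta\sigma^2}{2\mu\bar y}\,.
\end{equation}
Note that $\alpha=1$ if $\theta=0$ or if the claims are unbounded. We have $\E\,e^{-qS}=\mu\Phi(q)/q$, so $S$ is distributed as the total time that the unreinsured surplus, started at $0$, spends in the red; see \cite{LRZ2011}.

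\subsection{An exact criterion}

We first solve the problem of a single excursion. For a function $u$ of age $t$ and deficit $z$, write $\mL^Ru=u_t-b(R)u_z+\frac12v(R)u_{zz}$.

\begin{lemma}\label{lem:one}
Let $f:[0,\infty]\to\R$ have bounded variation, be left-continuous on $(0,\infty]$, and be continuous at $0$. Set $u(t,z)=\E f(t+T_z)$. The following are equivalent.
\begin{itemize}
\item[$(a)$] $D(t):=f(t)-\alpha\,\E f(t+S)$ is non-decreasing on $[0,\infty)$.
\item[$(b)$] $u_{zz}\le(\theta/\bar y)\,u_z$ on $(0,\infty)^2$.
\item[$(c)$] $\mL^Ru\ge0$ on $(0,\infty)^2$ for every retention function $R$.
\end{itemize}
These conditions hold if $f$ is concave. They imply that, for every strategy and all $z>0$,
\begin{equation}\label{eq:best}
\E^{-z}f(T)\ge\E f(T_z).
\end{equation}
\end{lemma}

\begin{proof}
Extended by zero to $t\le0$, $\phi_z(t)$ is smooth in $(t,z)$, and its derivatives decay exponentially in $t$, locally uniformly in $z>0$. Hence, $u(t,z)=\int f(s)\phi_z(s-t)\,ds$ is smooth on $[0,\infty)\times(0,\infty)$.

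Let $\hat\phi_z$ be the density of $T_z+S$. By comparing Laplace transforms, we find $\partial_t\phi_z=\frac12\sigma^2\partial_z^2\phi_z-\mu\partial_z\phi_z$ and $\partial_t\hat\phi_z=-\mu\partial_z\phi_z$. Therefore,
\begin{equation}\label{eq:two}
u_t=\mu u_z-\tfrac12\sigma^2u_{zz},\qquad \partial_t\,\E u(t+S,z)=\mu u_z(t,z).
\end{equation}
Together with \eqref{eq:alpha}, these identities give
\[
\partial_t\,\E D(t+T_z)=u_t-\alpha\mu u_z=\frac{\sigma^2}{2}\Big(\frac{\theta}{\bar y}\,u_z-u_{zz}\Big).
\]
Thus, (a) implies (b). Conversely, if (b) holds, then letting $z\downarrow0$ shows that $D(t+)$ is non-decreasing. Condition (a) follows because $D$ is left-continuous and is continuous at $0$.

The first identity in \eqref{eq:two} also gives
\begin{equation}\label{eq:LR}
\mL^Ru=\lambda\,\E\Big[\Big(\theta I+\frac\eta2I^2\Big)u_z-\Big(YI-\frac12I^2\Big)u_{zz}\Big].
\end{equation}
Assume (b). Then, $e^{-\theta z/\bar y}u_z$ is non-increasing in $z$, so one negative value of $u_z$ would make $u$ unbounded. Hence, $u_z\ge0$. Because $0\le YI-\frac12I^2\le YI$, we obtain $(YI-\frac12I^2)u_{zz}\le\theta Iu_z$, and (c) follows.

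Now assume (c). Take $I=\eps Y{\bf 1}_{\{Y>y\}}$ with $y<\bar y$ in \eqref{eq:LR}, divide by $\eps$, and let $\eps\downarrow0$. We obtain
\[
\E\big(Y^2{\bf 1}_{\{Y>y\}}\big)u_{zz}\le\theta\,\E\big(Y{\bf 1}_{\{Y>y\}}\big)u_z .
\]
The ratio of the two expectations lies in $[y,\bar y]$, so letting $y\uparrow\bar y$ gives (b).

If $f$ is concave, then it is non-decreasing, because it is bounded. In that case, $D=\big(f-\E f(\cdot+S)\big)+(1-\alpha)\E f(\cdot+S)$ is a sum of two non-decreasing functions.

It remains to prove \eqref{eq:best}. Let $X_0=-z$ and $0<\eps<z$, and let $T^\eps$ be the hitting time of $-\eps$. By (c) and It\^o's formula, $u(t,-X_t-\eps)$ is a bounded local submartingale on $[0,T^\eps)$. As $t\uparrow T^\eps$, its upper limit is at most $f(T^\eps)\vee f(T^\eps+)$, in which $f(\infty+)=f(\infty)$. Localization and Fatou's lemma yield
\[
u(0,z-\eps)\le\E^{-z}\big(f(T^\eps)\vee f(T^\eps+)\big).
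\]
As $\eps\downarrow0$, $T^\eps$ increases to $T$, and it does so strictly if $T<\infty$. By left-continuity, the right side tends to $\E^{-z}f(T)$.
\end{proof}

Next, we compute the cost of $\mR^a$. Let $h^a_p(t)$ equal $h_p(t)$ for $t\le a$ and $\ell$ for $t>a$, so that $h_p^\infty=h_p$.

\begin{lemma}\label{lem:cost}
Let $0<a\le\infty$. Then, $p=J(0;\mR^a)$ lies in $(0,1)$ and is the unique solution of the linear equation
\begin{equation}\label{eq:p}
\tg\,p=\int\big(h^a_p-p\big)\,d\Pi .
\end{equation}
Moreover,
\begin{equation}\label{eq:J}
J(x;\mR^a)=
\begin{cases}
\E h_p^a(T_{-x}), &\quad x<0,\\
p\,e^{-\tg x}, &\quad x\ge0 .
\end{cases}
\end{equation}
If $h^a_p\le h_p$ and $f=h^a_p$ satisfies \eqref{eq:best}, then $\mR^a$ is optimal for every $x\in\R$.
\end{lemma}

\begin{proof}
Let $H$ be the hitting time of $0$ under $\mR^\infty$. The equality in \eqref{eq:gam} gives $\E^xe^{-\beta H}=e^{-\tg x}$ for $x>0$. Formula \eqref{eq:J} follows by restarting at $0$.

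Under $\mR^\infty$, $X$ is a regular diffusion that spends no time at $0$ and has a continuously differentiable scale function. Its excursions from $0$ form a Poisson point process, stopped at the first infinite excursion, if there is one. The intensities $n_\pm$ of the positive and negative excursions can be normalized so that the length $\zeta$ satisfies
\[
n_\pm\big(1-e^{-q\zeta}\big)=\lim_{x\to0\pm}\frac{1-\E^xe^{-qH}}{|x|}\,;
\]
see It\^o and McKean \cite[Section 6.2]{IM1974} and Pitman and Yor \cite{PY2003}. Hence, $n_+(1-e^{-\beta\zeta})=\tg$ and $n_-(\zeta\in dt)=\Pi(dt)$.

Regard discounting as independent killing at rate $\beta$. Call an excursion {\it final} if it is infinite, if killing occurs during it, or if it is negative and outlasts its clock or $a$. Then, $p$ is the probability that the first final excursion leads, under $\mR^a$, to ruin before killing. This probability is a ratio of intensities:
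\begin{equation}\label{eq:ratio}
p=\frac{\int h_0^a\,d\Pi}{\tg+\int\big(1-e^{-\beta t}\oG(t){\bf 1}_{\{t\le a\}}\big)\Pi(dt)}\,.
\end{equation}
Both intensities are finite by \eqref{eq:half}. Thus, $0<p<1$, and \eqref{eq:ratio} is equivalent to \eqref{eq:p}.

For the last assertion, let $0\le q<p$. From \eqref{eq:hpq}, \eqref{eq:best}, \eqref{eq:slope}, and \eqref{eq:p}, we obtain
\[
\inf_{\mR}\E^{-\eps}h_q(T)\ge\E h^a_p(T_\eps)-(p-q)=q+\tg p\,\eps+o(\eps),
\]
which exceeds $qe^{\tg\eps}$ for small $\eps$. Lemma \ref{lem:lower}, with $j=0$, gives $\psi(0)>q$. Therefore, $\psi(0)=p$. Optimality for $x>0$ follows from \eqref{eq:pos}, and optimality for $x<0$ follows from Lemma \ref{lem:dpp} and \eqref{eq:best}.
\end{proof}

We now characterize the clocks for which the strategy of Liang and Young remains optimal.

\begin{thm}\label{thm:crit}
Fix a diffusion model, $\beta\ge0$, and a clock that satisfies \eqref{eq:half}. Let $p$ be given by \eqref{eq:ratio} with $a=\infty$. If
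\begin{equation}\label{eq:crit}
t\mapsto h_p(t)-\alpha\,\E h_p(t+S)\quad\text{is non-decreasing on }[0,\infty),
\end{equation}
then $\mR^\infty$ is optimal, and $\psi$ is given by \eqref{eq:J} with $a=\infty$. If \eqref{eq:crit} fails, then $\psi(x)<J(x;\mR^\infty)$ for every $x\in\R$.
\end{thm}

\begin{proof}
The first statement follows from Lemmas \ref{lem:one} and \ref{lem:cost}.

Suppose \eqref{eq:crit} fails, and set $u(t,z)=\E h_p(t+T_z)$. By Lemma \ref{lem:one}, there are a retention function $R$ and an open rectangle $Q$, with compact closure in $(0,\infty)^2$, such that $\mL^Ru<0$ on that closure. Choose a closed rectangle $Q'\subset Q$ with non-empty interior. Let $A_t$ be the age of the current excursion below zero, and let $\nu$ be the first time that $(A_t,-X_t)\in Q'$ under $\mR^\infty$. Modify $\mR^\infty$ once: use $R$ from $\nu$ until the time $\nu'>\nu$ at which $(A_t,-X_t)$ leaves $Q$.

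Let $E$ be the event that $\nu<\infty$ and no clock rang in an earlier excursion. Off $E$, the two strategies have the same time of ruin. On $E$, their conditional costs are
\[
e^{-\beta(\nu-A_\nu)}u(A_\nu,-X_\nu)\qquad\text{and}\qquad e^{-\beta(\nu-A_\nu)}\,\E\big(u(A_{\nu'},-X_{\nu'})\,\big|\,\mF_\nu\big),
\]
respectively. By It\^o's formula, the second is strictly smaller.

Finally, $\P^x(E)>0$ for every $x$. Indeed, the surplus reaches $0$ before ruin with positive probability. The excursions that visit $Q'$ have positive intensity, because Brownian motion with drift, killed at $0$, has a positive transition density. The final excursions have finite intensity. So, with positive probability, an excursion that visits $Q'$ is preceded by no final excursion.
\end{proof}

The criterion is easy to check for a class that contains the exponential law and the uniform law on any interval $(0,d)$.

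\begin{cor}\label{cor:unif}
Suppose $\tau$ has a bounded, non-increasing density $g$ with $g(t)\ge g(0)\oG(t)$ for all $t$. Then, $\mR^\infty$ is optimal in every diffusion model and for every $\beta\ge0$.
\end{cor}

\begin{proof}
If $\beta=0$, then $h_p$ is concave. Let $\beta>0$, and set $\xi=\E\,e^{-\beta S}=\mu\Phi(\beta)/\beta$, so that $1-\xi=\sigma^2\Phi(\beta)^2/(2\beta)$. We have $h_p'=e^{-\beta t}\big((1-p)g-\beta p\,\oG\big)$. Equation \eqref{eq:p} and Fubini's theorem give
\[
\tg p=\mu^{-1}\E h_p'(S)\le(1-p)g(0)\Phi(\beta)/\beta .
\]
By taking $R=Y$ in \eqref{eq:gam}, we get $\tg\ge2\beta/(\sigma^2\Phi(\beta))$. Hence, $\beta p\le(1-p)(1-\xi)g(0)$, and
\[
h_p'(t)\ge(1-p)\,\xi\,e^{-\beta t}g(t)\ge\E h_p'(t+S).
\]
Because $h_p'\ge0$ and $\alpha\le1$, condition \eqref{eq:crit} holds.
\end{proof}

\subsection{Worst-case loss without discounting}

Let $\beta=0$, so that $h_p=p+(1-p)G$. Define
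\[
L(G)=\sup\frac{J(x;\mR^\infty)}{\psi(x)}\,,\qquad M(G)=\sup_{0<s\le t}\frac{G(t)/t}{G(s)/s}\,.
\]
The first supremum is over all diffusion models and all $x\in\R$. We set $M(G)=\infty$ if $G(s)=0$ for some $s>0$.

\begin{thm}\label{thm:loss}
Let $\beta=0$, and assume \eqref{eq:half}. Then, $L(G)=1$ if and only if $\tau$ has a non-increasing density. In general,
\[
\tfrac17\,M(G)\le L(G)\le M(G)+1 .
\]
\end{thm}

\begin{proof}
The clock has a non-increasing density if and only if $G$ is concave. In that case, Lemma \ref{lem:one} and Theorem \ref{thm:crit} give $L(G)=1$.

Conversely, suppose $L(G)=1$. Consider models with $\theta=0$, $\mu=1$, and $\sigma\downarrow0$, with $\eta$ large enough for \eqref{eq:standing}. By Theorem \ref{thm:crit} and Lemma \ref{lem:one}(b), $z\mapsto\E G(T_z)$ is concave in each of them. These functions converge to $G$ at its points of continuity, so the monotone function $G$ is concave.

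For the upper bound, let $M=M(G)<\infty$ and $\omega=1/(1+M)$. For $s>0$ and $t\ge0$, we have $G(t)\le G(s)(1+Mt/s)$, and the right side is affine in $t$. Thus, the least concave majorant $\widehat G$ of $G$ satisfies $\omega\widehat G\le G\le\widehat G$. By applying \eqref{eq:best} to $\widehat G$, we obtain $\E^{-z}G(T)\ge\omega\,\E G(T_z)$ for every strategy. With $p=J(0;\mR^\infty)$ and $q=\omega p$, it follows that
\begin{equation}\label{eq:omega}
\inf_\mR\E^{-z}h_q(T)\ge q+(1-q)\,\omega\,\E G(T_z).
\end{equation}
By \eqref{eq:slope} and \eqref{eq:p}, the right side has slope $\tg q(1-q)/(1-p)>\tg q$ at $z=0$. Lemma \ref{lem:lower} gives $\psi(0)>q$. Now, \eqref{eq:pos} shows that $\psi\ge\omega J(\cdot\,;\mR^\infty)$ on $[0,\infty)$. Lemma \ref{lem:dpp} and \eqref{eq:omega} show the same on $(-\infty,0)$.

For the lower bound, fix $0<z<s\le t$, and let $\eps>0$ be small. Let claims of size $\eps$ arrive at rate $1/\eps$, and let claims of size $1/\eps$ arrive at rate $(t-\eps)\eps^2$. Take $\theta=2$, $\eta=0$, and $c=1+\lambda\E Y$. Then, \eqref{eq:standing} holds, $\mu=1$, and $\sigma^2=t$, so $\Pi$ does not depend on $\eps$.

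Let $R$ retain the small claims and cede the large ones. As $\eps\downarrow0$, we have $v(R)=\eps\to0$ and $b(R)=1-2\eps(t-\eps)\to1$. By \eqref{eq:gam}, $\tg\ge2b(R)/v(R)\to\infty$, so \eqref{eq:ratio} gives $\psi(0)\to0$. Under the constant strategy $R$, the recovery time from $-z$ tends to $z$ in probability. Lemma \ref{lem:dpp} therefore yields
\[
\limsup_{\eps\downarrow0}\psi(-z)\le G(s).
\]
On the other hand, $T_z>t$ as soon as the subordinator makes one jump larger than $t$, and
\[
t\,\Pi((t,\infty))=\int_1^\infty\frac{e^{-y/2}}{\sqrt{2\pi y^3}}\,dy=0.1666\ldots .
\]
Because $z\le t$, we obtain
\[
J(-z;\mR^\infty)\ge G(t)\big(1-e^{-0.16z/t}\big)\ge\big(1-e^{-0.16}\big)\frac{z\,G(t)}{t}\ge\frac{z\,G(t)}{7t}\,.
\]
Let $\eps\downarrow0$ and then $z\uparrow s$, and take the supremum over $s\le t$.
\end{proof}

\begin{remark}
If $G(t)=o(t)$ as $t\downarrow0$, then $L(G)=\infty$. Thus, without discounting, $\mR^\infty$ is exactly optimal for a clock with one exponential stage, but it is not optimal within any model-independent factor for an Erlang clock with two or more stages. \qed
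\end{remark}

\section{Parisian ruin with a general clock: classical risk model}\label{sec:CL}

In this section, we do not need \eqref{eq:half}. We begin with the analog of Lemma \ref{lem:one}. If $\tau$ has a bounded, continuous density on $[0,\infty)$, then the choice $f=h_{\psi(0)}$ gives an exact criterion for full retention to be optimal in the red in a given classical model.

\begin{prop}\label{prop:CL}
Let $f\in\mathcal C^1([0,\infty))$ have a bounded derivative and a finite limit $f(\infty)$, and set $u(t,z)=\E f(t+T_z)$. Then, \eqref{eq:best} holds for every strategy and all $z>0$ if and only if
\begin{equation}\label{eq:CLcrit}
u(t,y)-u(t,y-i)\le\chi(i)\,u_z(t,0)
\end{equation}
for all $t\ge0$, all $y$ in the support of $Y$, and all $i\in[0,y]$.
\end{prop}

\begin{proof}
Take $Y$ independent of $\{T_z\}$. Equation \eqref{eq:Psi} gives $c\Phi(q)=q+\lambda\E(1-e^{-qT_Y})$. So, $\{T_z\}$ has drift $1/c$ and the finite L\'evy measure $(\lambda/c)\P(T_Y\in\cdot)$. It follows that $u\in\mathcal C^1([0,\infty)^2)$, with bounded derivatives, and that
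\begin{equation}\label{eq:k}
u_z(t,z)=\E k(t+T_z),\qquad k(t):=\frac{f'(t)}{c}+\frac\lambda c\,\E\big(f(t+T_Y)-f(t)\big).
\end{equation}
The generator is now $\mL^Ru=u_t-c(R)u_z+\lambda\E\big(u(t,z+R)-u(t,z)\big)$, and \eqref{eq:k} says that $\mL^Yu=0$. Hence, $\mL^Ru(t,z)=\lambda\E\Delta(t,z;Y,I)$, in which
\[
\Delta(t,z;y,i)=\chi(i)u_z(t,z)-u(t,z+y)+u(t,z+y-i).
\]
Condition \eqref{eq:CLcrit} states that $\Delta\ge0$ at $z=0$. Because $\{T_z\}$ is a subordinator, $\Delta(t,z;y,i)=\E\Delta(t+T_z,0;y,i)$. Thus, \eqref{eq:CLcrit} implies $\mL^Ru\ge0$ for all $R$. Then, $u(t\wedge T,-X_{t\wedge T})$ is a bounded submartingale with limit $f(T)$, which proves \eqref{eq:best}.

Conversely, suppose $\Delta(t_0,0;y_0,i_0)<0$ for some $y_0$ in the support of $Y$; necessarily, $y_0>0$. Let $R$ cede the fraction $i_0/y_0$ of claims sufficiently close to $y_0$ and nothing else. By continuity, $\mL^Ru<0$ in a neighborhood of some point $(t_1,z_1)\in(0,\infty)^2$.

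Start from the deficit $z=z_1+ct_1$ and retain everything, with one exception: if no claim has occurred by time $t_1$, use $R$ until the first claim or time $t_1+\delta$, whichever comes first. For small $\delta>0$, Dynkin's formula gives $\E^{-z}f(T)<u(0,z)$. Thus, \eqref{eq:best} fails.
\end{proof}

For a bounded, monotone function $f$, write $f_\delta(t)=\int f(t+\delta s)\varphi(s)\,ds$, in which $\varphi$ is a smooth probability density supported in $(0,1)$. Each $f_\delta$ satisfies the hypotheses of Proposition \ref{prop:CL}.

\begin{lemma}\label{lem:almost}
Let $f$ be bounded and absolutely continuous on $[0,\infty)$, with
\[
0\le f'(t')\le(1+\theta)f'(t)
\]
for all $t<t'$ outside a null set. Then, \eqref{eq:best} holds. In particular, it holds for every bounded, continuous, concave $f$.
\end{lemma}

\begin{proof}
The functions $f_\delta$ satisfy the same inequality and converge uniformly to $f$, so we may replace $f$ by $f_\delta$. Then, $k$ in \eqref{eq:k} satisfies $0\le k(t')\le(1+\theta)k(t)$ for $t\le t'$. Hence, $0\le u_z(t,z)\le(1+\theta)u_z(t,0)$. Integrate over $z\in[y-i,y]$ to obtain \eqref{eq:CLcrit}.
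\end{proof}

The next theorem shows that the factor $1+\theta$ cannot be increased, whatever the value of $\eta$.

\begin{thm}\label{thm:theta}
Let $\beta=0$, and fix loadings $\theta,\eta\ge0$, not both zero. Full retention is optimal in the red in every classical model with these loadings if and only if $\tau$ has a density $g$ such that
\[
g(t')\le(1+\theta)\,g(t)
\]
for all $t<t'$ outside a null set.
\end{thm}

\begin{proof}
We have $h_p=p+(1-p)G$. Also, $\psi(0)$ is at most the probability of ordinary ruin without reinsurance, which is $\lambda\E Y/c<1$. So, full retention is optimal in the red if and only if $f=G$ satisfies \eqref{eq:best}. Sufficiency follows from Lemma \ref{lem:almost}.

For necessity, suppose $G$ satisfies \eqref{eq:best} in a given model. Then, so does $G(t+\cdot)$ for every $t>0$. Otherwise, some strategy would beat full retention for $G(t+\cdot)$ from some deficit $z$. We could start from the deficit $z+ct$, retain everything, and switch to that strategy at time $t$ if no claim had occurred; this would beat full retention for $G$. By averaging over shifts, we see that $f=G_\delta$ satisfies \eqref{eq:best} and, hence, \eqref{eq:CLcrit}.

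Fix $y>0$ and take $c=1$. Let claims of size $y$ and claims of size $d/\eps$ each arrive at rate $\eps$. If $d<1$ is close enough to $1$, then \eqref{eq:standing} holds for all small $\eps$. As $\eps\downarrow0$, we have $\P(T_z=z)\to1$ for each $z$, and $k\to f'$. Thus, \eqref{eq:CLcrit} becomes
\[
f(t+y)-f(t+y-i)\le\chi(i)f'(t).
\]
Divide by $i$ and let $i\downarrow0$ to obtain $G_\delta'(t+y)\le(1+\theta)G_\delta'(t)$ for all $t\ge0$ and $y>0$.

If $G$ is differentiable at $t$, then $G_\delta'(t)\to G'(t)$ as $\delta\downarrow0$. Consequently, $G$ is Lipschitz on $(t,\infty)$ with constant $(1+\theta)G'(t)$. This holds for almost every $t>0$, and $G(0+)=0$. So, $G$ is absolutely continuous, and $g=G'$ has the stated property.
\end{proof}

\section{Discounted Parisian ruin: non-increasing hazard rates}\label{sec:dfr}

In this section, $\beta>0$, and
\begin{equation}\label{eq:dfr}
\oG(t)=\exp\Big(-\int_0^tr(s)\,ds\Big),\qquad r\text{ bounded and non-increasing}.
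\end{equation}
Every finite mixture of exponential laws has this form, and \eqref{eq:half} holds automatically. Let $r_\infty=\lim_{t\to\infty}r(t)$. These clocks have non-increasing densities, so full retention would be optimal in the red if $\beta$ were $0$.

\subsection{The optimal deadline}

At age $t$, the cost of remaining insolvent forever is
\[
m(t)=\E\big(e^{-\beta(\tau-t)}\,\big|\,\tau>t\big)=1-\beta\int_0^\infty\exp\Big(-\beta s-\int_t^{t+s}r\Big)\,ds .
\]
The function $m$ is continuous and non-increasing, from $m(0)=\ell$ to $m(\infty)=r_\infty/(r_\infty+\beta)$. It also satisfies $m\le r/(r+\beta)$. For $p\in[0,\ell]$, define the {\it deadline}
\[
a(p)=\inf\{t\ge0:m(t)<p\}\in[0,\infty].
\]

\begin{lemma}\label{lem:cap}
For $p\in[0,\ell]$, we have $h_p\le\ell$ on $[0,a(p)]$ and $h_p>\ell$ on $(a(p),\infty)$. The function $h_p\wedge\ell=h_p^{a(p)}$ is continuous, non-decreasing, and concave.
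\end{lemma}

\begin{proof}
The first statement follows from $h_p(t)=\ell-e^{-\beta t}\oG(t)\big(m(t)-p\big)$. Almost everywhere,
\[
h_p'(t)=e^{-\beta t}\,\oG(t)\,\big((1-p)r(t)-\beta p\big).
\]
For $t<a(p)$, we have $p\le m(t)\le r(t)/(r(t)+\beta)$, so the last factor is non-negative. On that interval, $h_p'$ is therefore a product of non-negative, non-increasing functions. After $a(p)$, $h_p\wedge\ell$ is constant.
\end{proof}

\begin{thm}\label{thm:dfr}
Let $\beta>0$, assume \eqref{eq:dfr}, and set $p=\psi(0)$.
\begin{itemize}
\item[$(1)$] In every classical or diffusion model, $p\le\ell$, and
\[
\psi(-z)=\E\big(h_p(T_z)\wedge\ell\big),\qquad z>0 .
\]
The infimum in Lemma {\rm \ref{lem:dpp}} is attained by retaining everything until time $a(p)$ and, if the surplus has not recovered by then, ceding everything forever.
\item[$(2)$] Full retention is optimal in the red if and only if $a(p)=\infty$, that is, if and only if $p\le r_\infty/(r_\infty+\beta)$.
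\item[$(3)$] In a diffusion model, $p$ is the unique solution in $(0,\ell)$ of
\begin{equation}\label{eq:pstar}
\tg\,p=\int\big(h_p\wedge\ell-p\big)\,d\Pi .
\end{equation}
Moreover, $\psi(x)=p\,e^{-\tg x}$ for $x\ge0$, and $\mR^{a(p)}$ is optimal for every $x\in\R$.
\end{itemize}
\end{thm}

\begin{proof}
From $x=0$, full reinsurance produces a single, infinite excursion, so $p\le\ell$. By Lemmas \ref{lem:cap}, \ref{lem:one}, and \ref{lem:almost}, every strategy satisfies
\[
\E^{-z}h_p(T)\ge\E^{-z}\big(h_p(T)\wedge\ell\big)\ge\E\big(h_p(T_z)\wedge\ell\big).
\]
Under the rule in (1), $T=T_z$ if $T_z\le a(p)$, and $T=\infty$ otherwise. Thus, that rule attains the right side, and Lemma \ref{lem:dpp} proves (1).

If $a(p)=\infty$, the rule is full retention. If $a(p)<\infty$, then $h_p(T_z)>\ell$ with positive probability, so full retention is strictly worse. This proves (2).

For (3), regard $p\in[0,\ell]$ as a variable. By \eqref{eq:hpq} and Lemma \ref{lem:cap}, the integrand in \eqref{eq:pstar} is continuous and non-increasing in $p$, and it lies between $0$ and $G$. The integral is positive at $p=0$ and vanishes at $p=\ell$. Hence, \eqref{eq:pstar} has a unique solution $p^*\in(0,\ell)$, and $a=a(p^*)>0$.

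Because $h_{p^*}\wedge\ell=h^a_{p^*}$, the number $p^*$ solves \eqref{eq:p}, so $p^*=J(0;\mR^a)$. The function $h^a_{p^*}$ is concave and is at most $h_{p^*}$. Lemmas \ref{lem:one} and \ref{lem:cost} show that $\mR^a$ is optimal.
\end{proof}

\begin{remark}
If $r\equiv\rho$, then $m\equiv\rho/(\rho+\beta)$ and $a(p)=\infty$. Equation \eqref{eq:pstar} gives
\[
p=\frac{\rho}{\rho+\beta}\,\frac{\Phi(\rho+\beta)}{\tg+\Phi(\rho+\beta)}\,,
\]
and we recover {\rm \cite[Theorem 3.2]{LY2020}}. If $r$ decreases, then a clock that has not yet rung is likely to be a slow one, and recovery exposes the insurer to fresh clocks. If $r_\infty=0$, as for $\oG(t)=(1+t)^{-2}$, the deadline is finite in every diffusion model, however small $\beta>0$ is. \qed
\end{remark}

Ignoring the deadline can be as costly as possible.

\begin{cor}\label{cor:worst}
Fix a diffusion model, $\beta>0$, and $\eps\in(0,1)$. There is a mixture of two exponential laws for which $\psi(0)<\eps$ and $J(0;\mR^\infty)>1-\eps$.
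\end{cor}

\begin{proof}
Let $\oG(t)=w_1e^{-\rho_1t}+w_2e^{-\rho_2t}$, with $w_2=1-w_1=\eps/2$ and $\rho_1/(\rho_1+\beta)<\eps/2$. Then, $\psi(0)\le\ell<\eps$. By \eqref{eq:ratio},
\[
J(0;\mR^\infty)=\frac{\sum_iw_i\frac{\rho_i}{\rho_i+\beta}\,\Phi(\rho_i+\beta)}{\tg+\sum_iw_i\,\Phi(\rho_i+\beta)}\,,
\]
which tends to $1$ as $\rho_2\to\infty$.
\end{proof}

\subsection{How far the hazard rate may fall}

Our final result gives the exact range of hazard rates for which no insurer gives up.

\begin{thm}\label{thm:two}
Let $\beta>0$ and $0<\rho_1<\rho_2$.
\begin{itemize}
\item[$(1)$] Suppose
\begin{equation}\label{eq:gm}
(\beta+\rho_1)^2\ge\beta(\beta+\rho_2).
\end{equation}
Then, for every non-increasing hazard rate with values in $[\rho_1,\rho_2]$, full retention is optimal in the red in every classical and every diffusion model.
\item[$(2)$] Suppose \eqref{eq:gm} fails. Then, there are a mixture of the exponential laws with rates $\rho_1$ and $\rho_2$ and a classical model such that the optimal deadline is finite, both in that model and in its diffusion approximation. In neither is full retention optimal in the red.
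\end{itemize}
\end{thm}

\begin{proof}
Set $s=\sqrt{\beta/(\beta+\rho_2)}$ and $q=\rho_1/(\rho_1+\beta)$. Inequality \eqref{eq:gm} is equivalent to $1-s\le q$.

To prove (1), bound $\psi(0)$ by the cost of never reinsuring. That cost can only increase if we replace the clocks with exponential ones of rate $\rho_2$, which are stochastically smaller. Let $O$ be the time that the unreinsured surplus, started at $0$, spends in the red before an independent exponential time of rate $\beta$. Then,
\[
1-\psi(0)\ge\E\,e^{-\rho_2O}=\frac{\beta}{\beta+\rho_2}\,\frac{\Phi(\beta+\rho_2)}{\Phi(\beta)}\,.
\]
The equality is the Sparre Andersen identity combined with the Wiener-Hopf factorization for spectrally negative L\'evy processes; see \cite[Lemma VI.15 and Theorem VII.4]{B1996}.

In the two models, respectively, $\Psi(x)/x^2$ equals
\[
\frac\mu x+\frac{\sigma^2}2\qquad\text{and}\qquad\frac\mu x+\lambda\,\E\int_0^Y(Y-y)e^{-xy}\,dy .
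\]
Both expressions decrease in $x>0$, so $\Phi(\beta+\rho_2)/\Phi(\beta)\ge1/s$. Therefore,
\[
\psi(0)\le1-s\le q\le\frac{r_\infty}{r_\infty+\beta}\,,
\]
and Theorem \ref{thm:dfr}(2) applies.

To prove (2), suppose $q<1-s$, or equivalently, $1-s^2-q>sq$. Choose $w\in(0,1)$ such that
\[
C:=w(1-s^2-q)>sq,
\]
and let $\oG(t)=we^{-\rho_2t}+(1-w)e^{-\rho_1t}$. Then, $r_\infty=\rho_1$, so by Theorem \ref{thm:dfr}(2), it suffices to find a model with $\psi(0)>q$.

From \eqref{eq:h}, $h_q(t)=q+C\big(1-e^{-(\beta+\rho_2)t}\big)$, which is concave. Thus, in every model and under every strategy,
\begin{equation}\label{eq:mix}
\E^{-z}h_q(T)\ge q+C\big(1-e^{-z\Phi(\beta+\rho_2)}\big).
\end{equation}
For $\eps\in(0,1)$, take
\[
Y\equiv\eps,\qquad\lambda=\eps^{-2},\qquad c=\eps^{-1}+\eps,\qquad\theta=1,\qquad\eta=0 .
\]
Then, \eqref{eq:standing} holds. In either model, let $\gamma>0$ solve $\Psi(-\gamma)=\beta$. As $\eps\downarrow0$, the convex function $\Psi(x)$ tends to $x^2/2$ locally uniformly. Hence, $\gamma\to\sqrt{2\beta}$ and $\Phi(\beta+\rho_2)\to\sqrt{2(\beta+\rho_2)}$.

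If the insurer cedes $i\in[0,\eps]$ of each claim, the relative drift of $e^{-\beta t-\gamma X_t}$ equals
\[
\lambda\big(2\gamma i-e^{\gamma\eps}(1-e^{-\gamma i})\big)\qquad\text{or}\qquad\lambda\big(\gamma i-\gamma^2(\eps i-i^2/2)\big),
\]
in the classical or the diffusion model, respectively. Both are non-negative once $\gamma\eps\le\ln2$. So, $\gamma$ satisfies \eqref{eq:Lund} for small $\eps$.

Finally, uniformly for $z\in[\eps,2\eps]$, the right side of \eqref{eq:mix} exceeds $qe^{\gamma z}$ by
\[
z\Big(\sqrt{2(\beta+\rho_2)}\,(C-sq)+o(1)\Big),
\]
which is positive for small $\eps$. Lemma \ref{lem:lower}, with $j=\eps$, gives $\psi(0)>q$ in both models.
\end{proof}

Inequality \eqref{eq:gm} is the same as $\rho_2\le2\rho_1+\rho_1^2/\beta$, so we obtain the following corollary.

\begin{cor}
Let $0<\rho_1<\rho_2$. Full retention is optimal in the red for every $\beta>0$, every model, and every non-increasing hazard rate with values in $[\rho_1,\rho_2]$ if and only if $\rho_2\le2\rho_1$. This holds separately for the classical models and for the diffusion models. \qed
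\end{cor}

\end{document}
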